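\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\var}{var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{On the oracle complexity of non-smooth convex problems
with summable subgradient jumps in arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex functions whose gradient, taken at points of
differentiability, has total variation at most $\Delta$ along every segment of
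the feasible set. On a ball of radius $R$ in an arbitrary norm, such a function
can be minimized to accuracy $\eps$ with $\exp(O((1+\Delta R/\eps)^{26}))$ oracle
calls, independently of the dimension and without a prox-function for the norm.
Exponential growth is unavoidable: on a cube of large dimension, piecewise linear
functions of this class require $\exp(\Omega((\Delta R/\eps)^{2/3}))$ calls, even
for randomized methods. If balls are replaced by arbitrary convex sets and queries
must be feasible, no dimension-free bound holds for all norms, and the known
Euclidean bound $O(\Delta^2R^2/\eps^2)$ is sharp up to a constant factor.
\end{abstract}

\section*{Introduction}

The cost of large-scale non-smooth convex optimization depends strongly on the
geometry of the problem. A Lipschitz convex function can be minimized on a
Euclidean ball with $O(\eps^{-2})$ subgradients in any dimension. On the
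$n$-dimensional cube with the norm $\|\cdot\|_\infty$, a fixed small accuracy
already requires of the order of $n$ subgradients \cite{NY}. Smooth problems behave
differently: if the gradient is Lipschitz or H\"older continuous, conditional
gradient methods have dimension-free estimates in every norm \cite{Nes18}. It is
natural to ask how much non-smoothness is compatible with such estimates.

One way to measure non-smoothness was studied by F.\,S.~Stonyakin
\cite{St19,St18}. Developing the ideas of universal methods \cite{Nes15}, the
paper \cite{St19} considers convex functions with
\begin{equation}\label{model}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+\Delta\|y-x\|
\qquad\forall x,y\in Q .
\end{equation}
It shows that a fast gradient method finds an $\eps$-solution after
\begin{equation}\label{known}
O\Bigl(\sqrt{\frac{L\Theta}{\eps}}+\frac{\Delta^2\Theta}{\eps^2}\Bigr)
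\end{equation}
oracle calls. Here $\Theta$ bounds the Bregman divergence between the starting
point and a solution, for a $1$-strongly convex prox-function. On a ball of
radius $R$, the quantity $\Theta$ is of order $R^2$ in the Euclidean norm,
$R^2\ln n$ in $\|\cdot\|_1$, and $R^2n$ in $\|\cdot\|_\infty$.

In \cite[Section~3]{St19} it is proposed to read $\Delta$ as a bound on the
\emph{sum} of the jumps of the subdifferential along any segment, and optimality
is inferred from the lower bounds of \cite{NY}. However, a bound on the sum of
the jumps is much more restrictive than \eqref{model}. The classical function
that resists $N$ oracle calls, $\max_{i\le N}x_i$, satisfies \eqref{model} with
$\Delta\le2$, but its jumps along a suitable segment add up to a quantity of
order $N$. So the classical examples do not show how far \eqref{known} can be
improved when the jumps are summable.

Related restrictions on non-smoothness have been studied recently in the
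Euclidean setting. Diakonikolas and Guzm\'an \cite{DG} bound the difference of
subgradients at nearby points. Zoll and Grimmer \cite{ZG} give an exactly optimal
method for functions with bounded differences of subgradients. Zhang and Sra
\cite{ZS} obtain estimates in terms of the total number of smooth pieces. We are
not aware of an earlier result showing that summability of the jumps removes the
dependence on $\Theta$, or of a superpolynomial lower bound under this assumption.

We show that on balls the dependence on $\Theta$ can be removed, and that the
price is exponential. Throughout, jumps are measured through gradients at points
of differentiability (Definition~\ref{def}), so a segment running inside a kink
is disregarded. Let $L=0$, and let $\mathcal N$ be the least number of oracle
calls that guarantees accuracy $\eps$ on the balls of radius $R$ of all
finite-dimensional normed spaces. For the class \eqref{model} this number is
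infinite once $\Delta R/\eps$ is large. For summable jumps we prove that
\begin{equation}\label{main}
c\Bigl(\frac{\Delta R}{\eps}\Bigr)^{2/3}\le\ln\mathcal N\le
C\Bigl(\frac{\Delta R}{\eps}\Bigr)^{26}
\end{equation}
for all large $\Delta R/\eps$. We do not determine the exact exponent.

The paper consists of an introduction, four sections and a conclusion.

In Section~1 we define the class and prove the main tool, Theorem~\ref{mart}.
Along a martingale with $d$ bounded steps, the mean of a function with summable
jumps grows at most like $d^{25/26}$, in any norm.

In Section~2 we use it to justify a deterministic method for minimization on a
ball (Theorem~\ref{upper}). The estimate also covers $L>0$, with an almost linear
dependence on $LR^2/\eps$.

In Section~3 we construct piecewise linear functions on a cube that resist $N$
calls at constant accuracy, although their jumps sum to only $O(\ln^{3/2}N)$
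(Theorem~\ref{cube}). This gives the lower bound in \eqref{main}.

Section~4 concerns general feasible sets, with queries restricted to the set. On
a suitable simplex the sum of the jumps can be reduced to an absolute constant
(Theorem~\ref{simplex}). Hence Theorem~\ref{upper} does not extend to all convex
sets. It also follows that in the Euclidean norm the term
$\Delta^2\Theta/\eps^2$ in \eqref{known} cannot be improved uniformly over
feasible sets.

Below, $\|\cdot\|$ is a norm on $\R^n$ with dual norm $\|\cdot\|_*$, and
$B(b,\rho)$ is the closed ball with centre $b$ and radius $\rho$. We write
$f^*=\min_Qf$. In complexity estimates, $c$ and $C$ are positive absolute
constants.

\section{The class of functions with summable subgradient jumps and a martingale
inequality for this class}

Let $Q\subset\R^n$ be a convex compact set with non-empty interior.

\begin{definition}\label{def}
A convex function $f:\R^n\to\R$ belongs to $\cV_{L,\Delta}(Q)$ if
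\begin{equation}\label{class}
\sum_{i=1}^m\|\nabla f(z_i)-\nabla f(z_{i-1})\|_*\le\Delta+L\|z_m-z_0\|
\end{equation}
whenever $z_0,\dots,z_m\in\operatorname{int}Q$ lie on a line in this order and
$f$ is differentiable at all of them.
\end{definition}

\begin{remark}
In \cite{St18} it is assumed that on each segment the points of non-smoothness
form a finite or increasing sequence, that the gradient is $L$-Lipschitz between
them, and that the diameters of the subdifferentials at these points sum to at
most $\Delta$. This implies \eqref{class}, because one-sided limits of the
gradient are subgradients. Read literally, that assumption excludes even $|x_1|$
on the plane, since some segments lie inside the kink. Definition~\ref{def}
disregards such segments.
\end{remark}

\begin{example}
If $f_0$ is convex with an $L$-Lipschitz gradient, then
$f_0(x)+\sum_i|\langle a_i,x\rangle-b_i|$ satisfies \eqref{class} with
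$\Delta=2\sum_i\|a_i\|_*$. In contrast, on the line $x_i(t)=\gamma(2it-i^2)$,
$\gamma>0$, the function $\max_{i\le N}x_i$ has gradient $e_i$ at $t=i$. So on
any ball centred at the origin it needs $\Delta\ge\sum_{i<N}\|e_{i+1}-e_i\|_*$.
\end{example}

Every subgradient of a finite convex function is a convex combination of limits
of gradients. Hence \eqref{class} implies
\begin{equation}\label{osc}
\|g-g'\|_*\le\Delta+L\|x-x'\|,\qquad
g\in\partial f(x),\ g'\in\partial f(x'),\ x,x'\in\operatorname{int}Q,
\end{equation}
and therefore \eqref{model} in the interior of $Q$.

In this section all random objects take finitely many values. Random vectors are
\emph{martingale differences} if each has zero mean conditionally on the
preceding ones. Martingales are a classical means of describing smoothness in
normed spaces \cite{Pi}. The next theorem derives a martingale estimate from
information about single lines.

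\begin{theorem}\label{mart}
Let $f\in\cV_{0,\Delta}(B(b,\rho))$ and $0<18\omega<\rho$. If $X$ is a sum of
$1600^k$ martingale differences, each of norm at most $\omega\,1600^{-k}$, then
\[
\E f(b+X)-f(b)\le(3/4)^k\Delta\omega .
\]
\end{theorem}

Inequality \eqref{osc} alone gives only $\Delta\omega$. To do better, we build
from $X$ a random segment on which the gradient has large variation. At each
level of the induction, two independent copies of the previous construction act
on disjoint parts of one segment. This nearly doubles the variation. The
interference between the copies is again the effect of a martingale, and is
estimated by the induction hypothesis. For this purpose we need a class of
distributions that is closed under the construction.

For $k\ge0$, let $\cC_k(c)$, $c>0$, be the smallest classes of distributions on
$\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] For $0\le j\le k$, a sum of $1600^j$ martingale differences, each of
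norm at most $c\,1200^{-j}$, belongs to $\cC_k(c)$.
\item[(b)] A finite mixture of distributions from $\cC_k(c)$ belongs to
$\cC_k(c)$.
\item[(c)] If $X\in\cC_k(c_1)$ and all conditional distributions of $Y$ given $X$
belong to $\cC_k(c_2)$, then $X+Y\in\cC_k(c_1+c_2)$.
\end{enumerate}
Induction over these rules shows that the classes increase with $k$ and $c$, and
that every $X\in\cC_k(c)$ satisfies
\begin{equation}\label{basic}
\E X=0,\qquad\|X\|\le(4/3)^kc,\qquad sX\in\cC_k(|s|c)\quad(s\ne0).
\end{equation}

Fix a smooth convex function $f$ on $\R^n$ and put
\[
G(b,X)=\E f(b+X)-f(b).
\]
This depends only on the distribution of $X$. If $\E X=0$, then
$s\mapsto G(b,sX)$ is convex, non-negative, and non-decreasing for $s\ge0$. For
an affine map $\ell:\R\to\R^n$ and an interval $J$, let $\var_J(\ell)$ be the
total variation of $t\mapsto\nabla f(\ell(t))$ on $J$ in the norm $\|\cdot\|_*$.
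We omit $J$ when $J=[-1,2]$.

\begin{lemma}\label{probe}
For every $X\in\cC_k(c)$ there is a random affine map $Z:\R\to\R^n$ such that
\begin{gather}
\int_0^1G(\ell(t),X)\,dt\le c\,\E\var(\ell+Z)
\quad\text{for every affine }\ell,\label{p1}\\
Z(t)\in\cC_k\bigl(6c(1+|t|)\bigr)\quad\text{for every }t\in\R.\label{p2}
\end{gather}
\end{lemma}

\begin{proof}
We call such a $Z$ a \emph{probe} for $X$. We use induction on $k$ and, for fixed
$k$, induction over the rules (a)--(c).

1. For a mixture, take the same mixture of probes. For rule (c), let $c=c_1+c_2$.
Let $Z_1$ be a probe for $X$, and let $Z_x$ be a probe for the conditional
distribution $Y_x$ of $Y$ given $X=x$. Since
\[
G(b,X+Y)=G(b,X)+\sum_x\Pr(X=x)\,G(b+x,Y_x),
\]
we obtain \eqref{p1} by taking $Z=Z_1$ with probability $c_1/c$ and $Z=X+Z_X$
with probability $c_2/c$. Property \eqref{p2} holds because
$\max\{6c_1,c_1+6c_2\}\le6c$.

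2. In rule (a) with $j=0$ we have $\E X=0$ and $\|X\|\le c$. Take $Z(t)=(1+t)X$,
which satisfies \eqref{p2} and $Z(-1)=0$. For $t\in[0,1]$, the number
$G(\ell(t),X)$ is at most the derivative of $s\mapsto G(\ell(t),sX)$ at $s=1+t$.
Therefore
\[
G(\ell(t),X)\le\E\bigl\langle\nabla f(\ell(t)+Z(t))-\nabla f(\ell(-1)),X
\bigr\rangle\le c\,\E\var(\ell+Z).
\]

3. It remains to treat rule (a) with $j=k\ge1$. Split the differences into $1600$
consecutive blocks of equal length, with sums $X_1,\dots,X_{1600}$. Conditionally
on the differences in the earlier blocks, $X_i\in\cC_{k-1}(c/1200)$.

Define a random pair $(S,P)$ as follows. Choose $i$ uniformly, sample the
differences of the first $i-1$ blocks, and put $S=X_1+\dots+X_{i-1}$. Then sample
a probe $P$ for the conditional distribution of $1.05X_i$. We have
\begin{equation}\label{SP}
S\in\cC_{k-1}(4c/3),\qquad P(s)\in\cC_{k-1}\bigl(0.00525\,c(1+|s|)\bigr),
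\end{equation}
and the second inclusion also holds conditionally on $S$.

Let $J=[a,a+\frac1{40}]\subset[0,1]$ and $J^*=[a-\frac1{40},a+\frac2{40}]$. Let
$\alpha$ be a scalar affine function with $1\le\alpha\le1.05$ on $J$, and put
\begin{equation}\label{Y}
Y(t)=\alpha(t)S+P\bigl(40(t-a)\bigr).
\end{equation}
For $t\in J$, monotonicity and telescoping give
\[
G(\ell(t),X)\le G(\ell(t),\alpha(t)X)\le
\sum_{i=1}^{1600}\E\,G\Bigl(\ell(t)+\alpha(t)\sum_{i'<i}X_{i'},\ 1.05X_i\Bigr),
\]
where the inner $G$ uses the conditional distribution of $X_i$. Its first
argument is affine in $t$. So we may apply \eqref{p1} in the variable $40(t-a)$.
Since $1600\cdot1.05/1200=1.4$, we get
\begin{equation}\label{window}
40\int_JG(\ell(t),X)\,dt\le1.4\,c\,\E\var_{J^*}(\ell+Y)
\quad\text{for every affine }\ell .
\end{equation}

4. Let $a\in\{0,\frac1{40},\dots,\frac{19}{40}\}$, $J=[a,a+\frac1{40}]$ and
$\tilde J=J+\frac12$. Put
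\[
\alpha(t)=2\bigl(a+\tfrac{21}{40}-t\bigr),\qquad\tilde\alpha(t)=2(t-a).
\]
Then $\alpha\in[1,1.05]$ on $J$ and $\alpha\in[0,0.05]$ on $\tilde J$. The same
holds for $\tilde\alpha$ with the intervals interchanged. Let $Y$ and $\tilde Y$
be independent maps of the form \eqref{Y}, built for $(J,\alpha)$ and
$(\tilde J,\tilde\alpha)$ respectively.

Both $|\alpha(t)|$ and $|\tilde\alpha(t)|$ are at most $2(1+|t|)$, and in both
maps the argument $s$ of $P$ satisfies $1+|s|\le40(1+|t|)$. As
$\frac83+0.21<3$, it follows from \eqref{SP} that
\begin{equation}\label{cost}
Y(t)+\tilde Y(t)\in\cC_{k-1}\bigl(6c(1+|t|)\bigr).
\end{equation}

Put $W_1=0.1S$, $W_2=2P(21)$ and $W_3=2P(-21)$. These distributions do not depend
on $a$. By \eqref{SP}, $W_r\in\cC_{k-1}(c_r)$ with $c_1=2c/15$ and
$c_2=c_3=0.231c$. For $t\in J$, the vector $\tilde Y(t)$ is distributed as
$\beta S+P(s)$ with $0\le\beta\le0.05$ and $|s|\le21$. Convexity, monotonicity and
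non-negativity of $G$ give
\[
G(\ell(t),\tilde Y(t))\le\tfrac12G(\ell(t),2\beta S)+\tfrac12G(\ell(t),2P(s))
\le D(t):=\tfrac12\sum_{r=1}^3G(\ell(t),W_r).
\]
Since $\E\tilde Y(t)=0$, Jensen's inequality yields, for $t\in J$,
\[
\E\,G(\ell(t)+\tilde Y(t),X)\ge G(\ell(t),X)-G(\ell(t),\tilde Y(t))
\ge G(\ell(t),X)-D(t).
\]
Apply \eqref{window} with $\ell+\tilde Y$ in place of $\ell$, and average over
$\tilde Y$. Do the same with the roles of the two intervals interchanged. The
intervals $J^*$ and $\tilde J^*$ are disjoint and lie in $[-1,2]$, so the sum of
the two inequalities gives
\[
40\int_{J\cup\tilde J}\bigl(G(\ell(t),X)-D(t)\bigr)dt
\le1.4\,c\,\E\var(\ell+Y+\tilde Y).
\]

5. Let $Z_0=Y+\tilde Y$, with $a$ chosen uniformly among its $20$ values. Let
$Z_1,Z_2,Z_3$ be probes for $W_1,W_2,W_3$, which exist by the induction
hypothesis. Averaging the last inequality over $a$, we obtain
\[
\int_0^1G(\ell(t),X)\,dt\le0.7\,c\,\E\var(\ell+Z_0)
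+\sum_{r=1}^3\frac{c_r}2\,\E\var(\ell+Z_r).
\]
The four coefficients sum to $(0.7+\frac1{15}+0.231)c<c$. Let $Z$ be the mixture
of $Z_0,\dots,Z_3$ with probabilities proportional to these coefficients. It
satisfies \eqref{p1}. It satisfies \eqref{p2} by \eqref{cost} and because
$c_r\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mart}]
Convolve $f$ with a smooth probability density supported in a ball of radius less
than $\rho-18\omega$ about the origin. For finitely many collinear points and
almost every shift, $f$ is differentiable at all the shifted points. Hence the
gradient of the convolution has variation at most $\Delta$ on every segment in
$B(b,18\omega)$. The convolutions converge to $f$ as the support shrinks, so it
suffices to treat a smooth convex $f$ with this property.

We have $X\in\cC_k(c)$ with $c=(3/4)^k\omega$. By \eqref{basic} and \eqref{p2},
its probe satisfies $\|Z(t)\|\le18\omega$ on $[-1,2]$. Now \eqref{p1} with
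$\ell\equiv b$ gives $G(b,X)\le c\Delta$.
\end{proof}

\section{A dimension-free estimate for minimization on a ball of an arbitrary
norm}

Let $Q=B(0,R)$, and let the oracle return $f(x)$ and an arbitrary subgradient at
$x$. We count oracle calls only. The method below has an outer loop of
contracting-point type \cite{DN}. Its inner loop alternates between two
restricted problems, as in the double oracle scheme \cite{MGB}.

Given $\eps>0$, put
\[
A=\Delta R+LR^2+\eps,\qquad\kappa=\frac{\eps}{8A},\qquad
\bar\Delta=\Delta+\frac\eps R,\qquad Q'=(1-\kappa)Q .
\]
Let $k$ be the least integer with $q:=(3/4)^k\le\eps/(104\bar\Delta R)$, and put
\[
d=1600^k,\quad M=2^d,\quad r=\frac{q\kappa}{72},\quad
T=\Bigl\lceil\frac{2M}{q^2}\Bigr\rceil,\quad
\Gamma=\sqrt M\,\bar\Delta R,\quad h=\frac1\Gamma\sqrt{\frac2T}.
\]

\begin{algorithm}[ht]
\caption{A method for the class $\cV_{L,\Delta}$ on a ball.}\label{alg}
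\begin{algorithmic}[1]
\STATE Obtain $g_0\in\partial f(0)$ and choose
$b\in\argmin_{Q'}\langle g_0,\cdot\rangle$.
\FOR{$\lceil r^{-1}\ln(1/\kappa)\rceil$ iterations}
\STATE Put $\varphi(y):=\bigl(f(b+r(y-b))-f(b)\bigr)/r$ and $y_1:=b$.
\FOR{$j=1,\dots,M$}
\STATE Apply the Euclidean projected subgradient method with step $h$ to
$\Phi(w)=\varphi(\sum_{i\le j}w_iy_i)$ on the standard simplex of $\R^j$, calling
the oracle at the iterates $w^0,\dots,w^T$.
\STATE Let $l_j$ be the average of the linearizations of $\varphi$ obtained at
$w^0,\dots,w^{T-1}$.
\STATE Choose $y_{j+1}\in\argmin_{y\in Q'}\max_{i\le j}l_i(y)$.
\ENDFOR
\STATE Let $\hat y$ be the point with the least value of $\varphi$ found in this
iteration. Put $b:=b+r(\hat y-b)$.
\ENDFOR
\ENSURE $\hat x=b/(1-\kappa)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
For every $n$, every norm on $\R^n$ and every $f\in\cV_{L,\Delta}(B(0,R))$,
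Algorithm~\ref{alg} returns $\hat x\in B(0,R)$ with $f(\hat x)-f^*\le\eps$. It
calls the oracle only at interior points of the ball, and at most
\begin{equation}\label{count}
\Bigl(1+\frac{LR^2}\eps\Bigr)\ln\Bigl(2+\frac{LR^2}\eps\Bigr)
\exp\Bigl(C\Bigl(1+\frac{\Delta R}\eps\Bigr)^{26}\Bigr)
\end{equation}
times.
\end{theorem}

\begin{proof}
Consider one outer iteration. We have $b\in Q'$, so $B(b,\kappa R)\subset Q$ and
$f\in\cV_{0,\bar\Delta}(B(b,\kappa R))$. All queries are within distance
$2rR<\kappa R$ of $b$. By \eqref{osc}, any two subgradients at such points differ
by at most $\bar\Delta$. Put $\varphi^*=\min_{Q'}\varphi$ and
$u=\varphi(\hat y)-q\bar\Delta R$.

1. We first show that
\begin{equation}\label{triangle}
l_j(y_i)\ge u\quad(i\le j),\qquad l_j(y_i)\le\varphi^*\quad(i>j).
\end{equation}
The second inequality follows from the choice of $y_i$, because all $l_j$ are
minorants of $\varphi$ on $\R^n$. For the first, let $v^t$ be the subgradient of
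$\Phi$ used at $w^t$. Its coordinates have the form $\langle g,y_i\rangle$, so
$\|v^{t+1}-v^t\|_2\le\Gamma$. With $\delta_t=\|w^{t+1}-w^t\|_2$, convexity and the
projection inequality give, for every $w$ in the simplex,
\begin{gather*}
\Phi(w^{t+1})\le\Phi(w^t)+\langle v^t,w^{t+1}-w^t\rangle+\Gamma\delta_t,\\
2h\langle v^t,w^{t+1}-w\rangle\le\|w^t-w\|_2^2-\|w^{t+1}-w\|_2^2-\delta_t^2 .
\end{gather*}
Use $\Gamma\delta_t-\delta_t^2/(2h)\le h\Gamma^2/2$, take $w=e_i$, and average
over $t$. The result is
\[
\varphi(\hat y)\le l_j(y_i)+\frac1{hT}+\frac{h\Gamma^2}2
\le l_j(y_i)+q\bar\Delta R .
\]

Write $l_j(y)=l_j(b)+\langle g_j,y-b\rangle$. Since $\varphi(b)=0$, the bound on
differences of subgradients shows that every linearization used has a value in
$[-2\bar\Delta R,0]$ at $b$. Hence
\begin{equation}\label{offset}
|l_j(b)|\le2\bar\Delta R .
\end{equation}

2. The triangular system \eqref{triangle} is of the kind used by James
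\cite{Ja}. We turn it into a martingale by the standard binary search. Let $I$ be
uniform on $\{1,\dots,2^d\}$. At step $s=1,\dots,d$ of the search for $I$, let
$m_s$ be the first index in the upper half of the current interval. Put
$\sigma_s=1$ if $I\ge m_s$, and $\sigma_s=-1$ otherwise. The $\sigma_s$ are
independent uniform signs, and $m_s$ is determined by the earlier signs. Thus
\[
X=\frac r{qd}\sum_{s=1}^d\sigma_s(y_{m_s}-b)
\]
is a sum of $d$ martingale differences of norm at most $\omega/d$, where
$\omega=2rR/q=\kappa R/36$. Theorem~\ref{mart} gives
\[
\E f(b+X)-f(b)\le2r\bar\Delta R .
\]

On the other hand, \eqref{triangle} implies
$\E\,\sigma_sl_I(y_{m_s})\ge(u-\varphi^*)/2$. Also
$\E|\sum_s\sigma_s|\le\sqrt d\le qd$. Together with \eqref{offset}, this yields
\begin{align*}
\E f(b+X)-f(b)&=r\,\E\varphi(b+X/r)\ge\E\bigl(rl_I(b)+\langle g_I,X\rangle\bigr)\\
&\ge-2r\bar\Delta R+\frac rq\Bigl(\frac{u-\varphi^*}2-2q\bar\Delta R\Bigr).
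\end{align*}
Comparing the two bounds, we get $u-\varphi^*\le12q\bar\Delta R$. Therefore
\begin{equation}\label{inner}
\varphi(\hat y)\le\varphi^*+13q\bar\Delta R\le\varphi^*+\eps/8 .
\end{equation}

3. Let $e=f(b)-\min_{Q'}f$. By convexity $\varphi^*\le-e$. So by \eqref{inner},
one outer iteration replaces $e$ by at most $(1-r)e+r\eps/8$.

The function $\tilde f(x)=f(x)-f(0)-\langle g_0,x\rangle$ is non-negative, and by
\eqref{osc} it is $(A/R)$-Lipschitz on $Q$. Hence $e\le A$ at the start, and
$e\le\kappa A+\eps/8=\eps/4$ at the end. Moreover, for $x\in Q$,
\[
f(x)-f(0)-\frac{f((1-\kappa)x)-f(0)}{1-\kappa}
=\tilde f(x)-\frac{\tilde f((1-\kappa)x)}{1-\kappa}\in[0,\kappa A].
\]
Applying this at $\hat x$ and at a minimizer of $f$ on $Q$, we obtain
$f(\hat x)-f^*\le\kappa A+e/(1-\kappa)<\eps$.

4. The number of calls is at most $1+\lceil r^{-1}\ln(1/\kappa)\rceil(1+M(T+1))$.
Since $(4/3)^{26}>1600$, we have $d\le q^{-26}$. Finally,
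\[
\frac1q\le139\Bigl(1+\frac{\Delta R}\eps\Bigr),\qquad
\frac1\kappa\le8\Bigl(1+\frac{LR^2}\eps\Bigr)\Bigl(1+\frac{\Delta R}\eps\Bigr),
\]
and \eqref{count} follows.
\end{proof}

\begin{remark}
The dependence on $L$ in \eqref{count} is optimal up to logarithmic factors. This
follows from the lower bound for smooth minimization on the cube \cite{GN}.
\end{remark}

\section{An exponential lower bound for piecewise linear functions on the cube}

In this section and the next, a \emph{method} may be randomized. It queries
points of $Q$, receives $f(x)$ and the whole set $\partial f(x)$, and returns a
point $\hat x\in Q$.

\begin{theorem}\label{cube}
Let $N\ge2$, $n\ge CN^3\ln N$, and $Q=[-R,R]^n$ with the norm $\|\cdot\|_\infty$.
For every method making at most $N-1$ calls there is a piecewise linear
$f\in\cV_{0,\Delta}(Q)$ such that, with probability at least $1/2$,
\[
f(\hat x)-f^*\ge\frac{c\,\Delta R}{\ln^{3/2}N}.
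\]
\end{theorem}

We hide the function from the method in the usual way (see \cite{NY,WS}).

\begin{lemma}\label{hide}
Let $s=(s_1,\dots,s_N)$ have independent coordinates with finitely many values.
Suppose that functions $f_s$ and sets $H_k(s)\subset Q$, $k\le N$, have the
following properties.
\begin{enumerate}
\item[(i)] For $z\in H_k(s)$, the answer of the oracle is given by a fixed map
$O_k(s_1,\dots,s_k;z)$.
\item[(ii)] $\Pr\bigl(z\notin H_k(s)\mid s_1,\dots,s_{k-1}\bigr)\le1/(2N)$ for
each $z\in Q$.
\item[(iii)] $f_s(z)-f_s^*\ge\gamma$ for $z\in H_N(s)$.
\end{enumerate}
Then every method making at most $N-1$ calls has, on some $f_s$, error at least
$\gamma$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
We may assume that there are exactly $N-1$ calls. Fix the random seed of the
method, and answer its $k$-th query $z^k$ by $O_k$. Let $z^N$ be the output. Each
$z^k$ depends only on $s_1,\dots,s_{k-1}$. By (ii), with probability at least
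$1/2$ we have $z^k\in H_k(s)$ for all $k$. On this event the run coincides with
the true run, and (iii) applies. Now average over the seed and select $s$.
\end{proof}

The main task is to keep the sum of the jumps small. We start from the classical
function $\max_j(x_j-2j\eta)$. We perturb its $j$-th piece at random, by an amount
comparable to the size of the tail $(x_j,\dots,x_N)$. Coordinates that a method
has not yet discovered are small, so they remain hidden. Large coordinates create
enough noise to suppress most kinks.

Put $\eta=1/(10N)$. Let $\mathcal P$ be the set of pairs $\pi=(j,\chi)$, where
$1\le j\le N$ and $\chi$ is either the constant function $\eta$ or one of the
functions $\pm x_i$ with $i\ge j$. We call $j$ the \emph{level} of $\pi$. Note
that $|\mathcal P|=N(N+2)$. For $\xi\in[\frac14,\frac12]^{\mathcal P}$ and
$x\in\R^N$ define
\[
l_\pi(x)=x_j-2j\eta+\xi_\pi\chi(x),\qquad
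\phi_\xi(x)=\max_{\pi\in\mathcal P}l_\pi(x).
\]
The gradients of the pieces $l_\pi$ are pairwise distinct and have $\ell_1$-norm
at most $3/2$. We take
\[
\xi_\pi=\min\Bigl\{\frac12,\ \frac14+\frac{E_\pi}p\Bigr\},\qquad
p=4\ln|\mathcal P|,
\]
where the $E_\pi$ are independent standard exponential variables. The use of
exponential noise to limit the number of changes of a maximizer is familiar from
online learning \cite{KV}.

Fix a segment $x(t)=x^0+tw$, $t\in[0,1]$, in $[-1,1]^N$, and put
\[
v_j=\max\{\eta,\max_{i\ge j}|w_i|\},\quad
\rho_j(t)=\max\{\eta,\max_{i\ge j}|x_i(t)|\},\quad
\mu(t)=\max_j\frac{v_j}{\rho_j(t)}.
\]

\begin{lemma}\label{geom}
$\int_0^1\mu(t)\,dt\le2+14\ln(2/\eta)$.
\end{lemma}

\begin{proof}
Put $i_0=N+1$ and $u_0=\eta$. As long as possible, let $i_m$ be the largest index
$i$ with $|w_i|>2u_{m-1}$, and put $u_m=|w_{i_m}|$. The indices $i_m$ strictly
decrease, and $u_m\le2$. Define
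\[
\psi_0\equiv1,\qquad
\psi_m(t)=u_m^{-1}\max\{\eta,|x_{i_1}(t)|,\dots,|x_{i_m}(t)|\}.
\]
These functions are positive and $1$-Lipschitz on $\R$. Given $j$, take the
largest $m$ with $i_m\ge j$. Then $v_j\le2u_m$ and $\rho_j\ge u_m\psi_m$. Hence
\[
\frac\mu2\le\max_m\frac1{\psi_m}\le
1+\sum_{m\ge1}\Bigl(\frac1{\psi_m}-\frac1{\psi_{m-1}}\Bigr)_+ .
\]
Fix $m\ge1$ and let $t_m$ be the zero of $x_{i_m}(t)$. Put
$\beta=u_{m-1}/u_m<1/2$, $D=\psi_{m-1}(t_m)$ and $s=|t-t_m|$. Then
$D-s\le\psi_{m-1}(t)\le D+s$, and
\[
\psi_m(t)=\max\{s,\beta\psi_{m-1}(t)\}\ge\max\{s,\beta D/2\}.
\]
So the integral of the $m$-th term is at most
\[
2\int_0^\infty\Bigl(\frac1{\max\{s,\beta D/2\}}-\frac1{D+s}\Bigr)ds
=2\Bigl(1+\ln\frac2\beta\Bigr)\le7\ln\frac{u_m}{u_{m-1}} .
\]
Summation over $m$ completes the proof.
\end{proof}

\begin{lemma}\label{breaks}
For every fixed segment in $[-1,1]^N$, the expected number of breakpoints of
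$t\mapsto\phi_\xi(x(t))$ in $(0,1)$ is at most $C\ln^{3/2}N$.
\end{lemma}

\begin{proof}
A piece of level $j$ has slope at most $\frac32v_j\le3$ in absolute value. Call a
breakpoint with slopes $s<s'$ \emph{large} if
$s'-s>p^{-1/2}\max\{\eta,|s|,|s'|\}$, and \emph{small} otherwise. By convexity the
intervals $(s,s')$ are disjoint. So the number of large breakpoints is at most
\[
\sqrt p\int_{-3}^3\frac{ds}{\max\{\eta,|s|\}}
=2\sqrt p\,\Bigl(1+\ln\frac3\eta\Bigr).
\]

At a small breakpoint, choose a piece that is maximal just to the left and a
piece that is maximal just to the right. Assign the breakpoint to the one of
lower level (to either, if the levels are equal). If this level is $j$, then
\begin{equation}\label{small}
s'-s\le\tfrac32p^{-1/2}v_j .
\end{equation}
Each piece receives at most two breakpoints. So the pieces with $\xi_\pi=\frac12$
contribute at most $2|\mathcal P|e^{-p/4}=2$ to the expectation.

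Now fix $\pi=(j,\chi)$ and condition on all the other coefficients. Write
$\chi(t)=\chi(x(t))$, and let $H(t)$ be the maximum of the other pieces at $x(t)$.
Some piece of level $j$ is at least $x_j(t)-2j\eta+\rho_j(t)/4$. Hence $\pi$ can
be maximal only on the interval $J=\{t\in[0,1]:\chi(t)\ge\rho_j(t)/2\}$. On $J$
define the piecewise smooth function
\[
\zeta(t)=\frac{H(t)-x_j(t)+2j\eta}{\chi(t)} .
\]
The piece $\pi$ is the unique maximal piece at $t\in J$ exactly when
$\xi_\pi>\zeta(t)$.

A breakpoint assigned to $\pi$ solves $\zeta(t)=\xi_\pi$. For all but finitely
many values of $\xi_\pi$ it is not a breakpoint of $H$. Then differentiation and
\eqref{small} give
\[
|\zeta'(t)|=\frac{s'-s}{\chi(t)}\le3p^{-1/2}\mu(t).
\]
At a point $z\in(\frac14,\frac12)$ the density of $\xi_\pi$ equals
$p\Pr(\xi_\pi>z)$. We change variables by $z=\zeta(t)$, counting preimages with
multiplicity. It follows that the expected number of breakpoints assigned to
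$\pi$ on the event $\xi_\pi<\frac12$ is at most
\[
\int_J3p^{-1/2}\mu(t)\cdot p\Pr\bigl(\xi_\pi>\zeta(t)\bigr)\,dt .
\]
Remove the conditioning and sum over $\pi$. For each $t$, the events that $\pi$ is
the unique maximal piece are disjoint. So the sum is at most
$3\sqrt p\int_0^1\mu$, and Lemma~\ref{geom} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cube}]
1. Let $\nu(x^0,w,\xi)\le|\mathcal P|$ be the number of breakpoints in
Lemma~\ref{breaks}. Each set $\{\nu\ge i\}$ is semialgebraic. We use two known
facts. The sections of a semialgebraic set form a class of finite VC dimension
\cite{SY}. On such a class, the empirical frequencies of an independent sample
converge uniformly to the probabilities \cite{VC}. Since
$\nu=\sum_{i\ge1}\mathbf 1\{\nu\ge i\}$, there are $\xi^1,\dots,\xi^K$ such that
\[
\frac1K\sum_{a=1}^K\nu(x^0,w,\xi^a)\le C\ln^{3/2}N+1
\]
for all segments in $[-1,1]^N$ simultaneously.

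Put $F=\frac1K\sum_a\phi_{\xi^a}$. This function is convex and piecewise linear.
Where $F$ is differentiable, every summand is differentiable and so has a unique
maximal piece. If the gradient of a summand differs at two such points, the
summand has a breakpoint between them, and the difference has $\ell_1$-norm at
most $3$. Thus $F\in\cV_{0,\Delta_N}([-1,1]^N)$ with $\Delta_N=O(\ln^{3/2}N)$.

2. Let $U_k=\{x:|x_i|<\eta/2\text{ for all }i\ge k\}$. On this open set, a piece
$(j,\pm x_i)$ with $i\ge k$ lies below the piece $(j,\eta)$. A piece $(j,\eta)$
with $j>k$ lies below $(k,\eta)$. Hence on $U_k$ the function $F$ coincides with a
convex function of $x_1,\dots,x_k$ only. Furthermore,
\[
F\ge-\eta/2-2N\eta\ge-\tfrac14\ \text{ on }U_N,\qquad F(-1,\dots,-1)\le-\tfrac12 .
\]

3. Let $m=\lceil800N^2\ln(4N^2)\rceil$. Index $Nm$ of the coordinates of
$z\in\R^n$ as $z_{ji}$, with $j\le N$ and $i\le m$. For independent uniform
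vectors $s_j\in\{\pm1\}^m$ put
\[
x_j(z)=\frac1{mR}\sum_{i=1}^ms_{ji}z_{ji},\qquad
f_s(z)=\frac{\Delta R}{\Delta_N}F(x(z)).
\]
The map $z\mapsto x(z)$ sends $Q$ onto $[-1,1]^N$, and its adjoint multiplies
$\ell_1$-norms by $1/R$. So $f_s\in\cV_{0,\Delta}(Q)$.

Take $H_k(s)=\{z\in Q:x(z)\in U_k\}$. Step~2 gives conditions (i) and (iii) of
Lemma~\ref{hide} with $\gamma=\Delta R/(4\Delta_N)$. By Hoeffding's inequality,
the probability in (ii) is at most $2Ne^{-m\eta^2/8}\le1/(2N)$.
\end{proof}

Theorems~\ref{upper} and~\ref{cube} together give the following.

\begin{corollary}
Let $\mathcal N$ be the least number of oracle calls sufficient for accuracy
$\eps$ on $\cV_{0,\Delta}(B(0,R))$ in all dimensions and all norms. Then
\eqref{main} holds for all sufficiently large $\Delta R/\eps$. This is true both
for deterministic methods and for randomized methods with success probability
$2/3$.
\end{corollary}

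\section{On the optimality of the gradient method estimate for general feasible
sets}

The proof of Theorem~\ref{upper} uses \eqref{class} on a small ball around the
current point. A general convex set need not contain such balls with a
dimension-free radius. We now show that this obstacle is real.

\begin{theorem}\label{simplex}
Let $N\ge2$ and $1\le p\le\infty$, and consider the norm $\|\cdot\|_p$. There are
a dimension $n$ and a simplex $Q\subset\R^n$, with $0\in Q\subset B(0,R)$, having
the following property. For every method making at most $N-1$ calls, all in $Q$,
there is a piecewise linear $f\in\cV_{0,\Delta}(Q)$ such that, with probability at
least $1/2$,
\[
f(\hat x)-f^*\ge\frac{\Delta R}{10N^{1/p}} .
\]
\end{theorem}

\begin{proof}
1. Put $K=2N^2$, $\tau_1=1/16$ and $\tau_{j+1}=\tau_j^K/16$. For $x\in\R^N$ define
\[
\phi_a(x)=\max_{1\le j\le N}\Bigl(-x_j-\sum_{i<j}\tau_i^a\Bigr),\qquad
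F=\frac1K\sum_{a=1}^K\phi_a .
\]
We claim that the sum in \eqref{class} for $F$, measured in $\|\cdot\|_1$, is at
most $8$ on every segment of the set $\Sigma=\{1\ge x_1\ge\dots\ge x_N\ge0\}$.

On such a segment write
\[
y_j(t)=x_j(t)-x_N(t)=(1-t)A_j+tB_j,\qquad t\in[0,1],\quad A_j,B_j\in[0,1].
\]
Call $a$ \emph{good} if, for every $j$, neither $A_j$ nor $B_j$ lies in
$[\tau_j^a/2,\tau_j^{a-1}/2)$. For fixed $j$ these intervals are disjoint. So at
most $2N$ values of $a$ are not good.

Fix a good $a$ and put $\theta_j=\tau_j^a$. Then $\theta_j\le\tau_j\le\theta_i/16$
for $i<j$. If the piece $j$ is maximal at time $t$, comparison with the piece $N$
and with the earlier pieces gives
\begin{equation}\label{win}
y_j(t)\le2\theta_j,\qquad y_i(t)\ge\theta_i\quad(i<j).
\end{equation}
Suppose that each of three pieces $i<j<l$ is maximal somewhere in $[0,\frac12]$.
By \eqref{win}, $A_i\le4\theta_i$ and $A_j\le4\theta_j$. Since $a$ is good,
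$A_i<\theta_i/2$ and $A_j<\theta_j/2$.

At a time $t$ when $j$ is maximal we have $\theta_i\le y_i(t)<\theta_i/2+t$, so
$t>8\tau_j$. Hence $B_j\le2\theta_j/t<\theta_j/(4\tau_j)$, and goodness gives
$B_j<\theta_j/2$. Thus $y_j<\theta_j$ on the whole segment. By \eqref{win}, the
piece $l$ is never maximal, a contradiction.

The same argument applies to $[\frac12,1]$. So for a good $a$ at most four pieces
are maximal on the segment. Each is maximal on an interval, so the gradient of
$\phi_a$ changes at most three times. For any other $a$ it changes at most $N$
times. Each change has $\ell_1$-norm $2$, so the sum for $F$ is at most
$2(3+2N\cdot N/K)=8$.

2. Let $m=\lceil2N/\tau_N\rceil$, and consider the complete $m$-ary tree of depth
$N$. Index the coordinates of $\R^n$ by its nodes other than the root. Let $Q_0$
be the convex hull of $0$ and the indicator vectors of the paths from the root to
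these nodes. The $n$ indicator vectors are linearly independent, so $Q_0$ is a
full-dimensional simplex. Every $z\in Q_0$ satisfies $\|z\|_p\le N^{1/p}$. Its
coordinates are non-negative, do not increase along a path, and sum to at most $1$
over the children of any node.

Independent uniform $s_1,\dots,s_N\in\{1,\dots,m\}$ determine a path
$w_1,\dots,w_N$. Put
\[
f_s(z)=F(z_{w_1},\dots,z_{w_N}),\qquad H_k(s)=\{z\in Q_0:z_{w_k}<\tau_N\}.
\]
For $z\in Q_0$ the argument of $F$ lies in $\Sigma$. Since
$\|\cdot\|_*\le\|\cdot\|_1$, step~1 gives $f_s\in\cV_{0,8}(Q_0)$.

At $z\in H_k(s)$, all pieces $j>k$ of every $\phi_a$ lie strictly below the piece
$k$. This gives condition (i) of Lemma~\ref{hide}. By Markov's inequality, the
probability in (ii) is at most $1/(m\tau_N)\le1/(2N)$. On $H_N(s)$ we have
$f_s\ge-\tau_N-2\tau_1\ge-3/16$, while $f_s=-1$ at the indicator of the path. So
(iii) holds with $\gamma=13/16$.

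Finally, put $\lambda=RN^{-1/p}$, take $Q=\lambda Q_0$, and use the functions
$\frac{\Delta\lambda}8f_s(z/\lambda)$. The resulting error is
$\frac{13}{128}\Delta\lambda\ge\frac1{10}\Delta\lambda$.
\end{proof}

\begin{corollary}
Consider the classes $\cV_{0,\Delta}(Q)$ for all dimensions and all convex bodies
$Q\subset B(0,R)$, with queries restricted to $Q$.
\begin{enumerate}
\item In the Euclidean norm, accuracy $\eps$ requires at least
$\Delta^2R^2/(100\eps^2)-1$ calls in the worst case. So the second term of
\eqref{known} is sharp up to a constant factor.
\item In the norm $\|\cdot\|_\infty$, no number of calls independent of the
dimension guarantees accuracy $\eps<\Delta R/10$.
\end{enumerate}
\end{corollary}

\section*{Conclusion}

We have examined how far the estimate \eqref{known} of \cite{St19} can be improved
when $\Delta$ bounds the sum of the subgradient jumps along segments, in the sense
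of Definition~\ref{def}.

For general feasible sets with feasible queries, the Euclidean term
$\Delta^2R^2/\eps^2$ cannot be improved, although the classical examples do not
show this. For balls, summability gives more than the inequality \eqref{model}:
the complexity is bounded independently of the dimension in every norm. Any bound
valid for all norms must be exponential in a power of $\Delta R/\eps$, already for
piecewise linear functions on the cube. A polynomial estimate such as
\eqref{known} therefore has to contain a geometric factor like $\Theta$.

Algorithm~\ref{alg} serves to establish the oracle bound and is not intended for
computation. We have not tried to optimize the exponent $26$. The best exponent in
\eqref{main}, which lies between $2/3$ and $26$, remains open.

\end{document}
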